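# Tree Kernels of Two-Body Hamiltonian Encodings Are DQC1-Complete, Even in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier Features approximate the kernel associated with a variational quantum circuit, provided that the circuit's frequencies can be sampled. Landman *et al.* suggested that encoding Hamiltonians which cannot be diagonalized might block this step. For realistic encodings, this depends on an open question: is estimating the density of states of a Hamiltonian of constant locality as hard as one clean qubit computation (DQC1)? Hardness was known for logarithmic locality. We prove it for qubit chains with $XX$, $YY$ and $ZZ$ couplings of constant range, single-qubit fields, and polynomially bounded coefficients. From any quantum circuit, we efficiently construct such a chain whose whole spectrum, taken modulo the integers, approximates the distribution of the circuit's eigenphases. No qubit is initialized and no low-energy subspace is selected. As a consequence, it is DQC1-complete to run Tree sampling to constant accuracy on these chains, to decide whether the resulting kernel is close to 0 or to 1 at a given point, and to estimate their normalized density of states to inverse polynomial accuracy. These are worst-case results about sampling and kernel evaluation. They do not assert an advantage in learning from labelled data.

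## Introduction

A variational quantum circuit (VQC) that loads its input through gates $e^{-ixH}$ computes a Fourier series, whose frequencies are differences of sums of eigenvalues of the encoding Hamiltonians [2]. Landman, Thabet, Dalyac, Mhiri and Kashefi [1] combined this fact with Random Fourier Features (RFF) [3] to build classical competitors to VQCs. Their *Tree sampling* strategy draws each frequency in proportion to its redundancy, and a small number of draws approximates the corresponding kernel.

Tree sampling starts by diagonalizing the encoding Hamiltonians. Ref. [1] therefore points to large Hamiltonians as a possible source of robustness, and studies two-body XYZ Hamiltonians as a physically feasible family. Later guarantees for RFF also take efficient sampling as a hypothesis [4, 5].

Can a two-body Hamiltonian really prevent its frequencies from being sampled? Sampling asks for much less than diagonalization, since it only requires a *typical* eigenvalue. Moreover, the usual tools of Hamiltonian complexity hide a computation in an exponentially small fraction of the spectrum, which a sampler never sees. For this reason, DQC1-hardness of the normalized density of states has been known since 2008 for terms acting on logarithmically many qubits [8], but to our knowledge has remained open for every constant locality.

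We settle this question for the XYZ family of Ref. [1], restricted further to a line with constant interaction range. Given a circuit $C$, we construct a chain $H$, with polynomially many qubits and polynomially bounded coefficients, such that $e^{-2\pi iH}$ and $C$ have nearly the same eigenvalue distribution. Tree sampling for these encodings is then classically efficient if and only if the one clean qubit model is.

The main idea is to replace energy penalties by strong terms with *integer spectrum*. Such a term shapes the dynamics in all of its eigenspaces and disappears from the evolution at $x=2\pi$. We build a clock, wires and locality-reducing gadgets on this principle.

Section I introduces the sampling problem, and Section II presents the averaging tools. Section III gives the construction, its consequences and its limitations. The proofs are in the appendices.

## I. Spectra and Kernels of Encoding Hamiltonians

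### A. Definitions

We write $\tau(A)=2^{-n}\operatorname{tr}A$ for the normalized trace on $n$ qubits, and $\|\cdot\|$ for the operator norm.

A Hamiltonian is given as a list of *terms*, each a real multiple of a non-identity Pauli string. The *weight* of a term is the number of qubits it acts on, and a term of weight one is a *field*. With the qubits placed on a line, a Hamiltonian has *range* $r$ if no term involves two qubits at distance greater than $r$. An *XYZ chain* of range $r$ is a Hamiltonian

$$
H=\sum_{0<j-i\le r}\big(\alpha_{ij}X_iX_j+\beta_{ij}Y_iY_j+\gamma_{ij}Z_iZ_j\big)+\sum_i\delta_iP_i,\qquad P_i\in\{X_i,Y_i,Z_i\}. \tag{1}
$$

A bound on the coefficients is always part of the input and is written in unary.

A *circuit* is a product of rotations $e^{-i\theta P}$ about non-identity Pauli strings. Any circuit of two-qubit gates has this form, up to a known global phase.

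### B. Tree kernels are spectral form factors

Consider a scalar input and one encoding gate $e^{-ixH}$. Tree sampling returns $\omega=\lambda-\lambda'$, where $\lambda,\lambda'$ are independent uniformly random eigenvalues of $H$, counted with multiplicity. The kernel that these samples approximate is

$$
k_H(x-x')=\mathbb E\cos\big(\omega(x-x')\big)=\big|\tau\big(e^{-i(x-x')H}\big)\big|^2. \tag{2}
$$

We call $k_H$ the *tree kernel*. In many-body physics it is the normalized spectral form factor. With several encoding gates the kernels multiply, so hardness for one gate is the strongest case.

The *Distinct sampling* strategy of Ref. [1] instead draws $\omega$ uniformly among the distinct values of $\lambda-\lambda'$. We also write $N_H(E)$ for the fraction of eigenvalues of $H$ that are at most $E$.

### C. The one clean qubit model

A one clean qubit computer applies a circuit to one pure qubit and many maximally mixed ones, and measures the first qubit [6]. Its power is captured by *trace estimation*: given a circuit $U$, and $1/\delta$ in unary, estimate $\operatorname{Re}\tau(U)$ within $\delta$ [6, 7]. This also gives the imaginary part, because $iI$ is the product of the rotations by $\pi/2$ about $X_1$, $X_2$ and $X_1X_2$.

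We call a task *DQC1-hard* if trace estimation reduces to it in classical randomized polynomial time. It is *DQC1-complete* if the converse reduction also exists. DQC1-hard tasks are widely believed to have no efficient classical algorithm.

## II. Integer Spectra Replace Energy Penalties

We say that $H'$ *$\delta$-reproduces* a unitary $U$ if

$$
\big|\tau(e^{-2\pi i\ell H'})-\tau(U^\ell)\big|\le\delta|\ell|\qquad\text{for all }\ell\in\mathbb Z. \tag{3}
$$

It $\delta$-reproduces a Hamiltonian $H$ if this holds for $U=e^{-2\pi iH}$. The traces in Eq. (3) are the Fourier coefficients of two distributions on the circle: the spectrum of $H'$ modulo 1, and the spectrum of $U$.

Errors add under composition. Eq. (3) holds whenever $e^{-2\pi iH'}$ is within $\delta$, in norm, of a unitary conjugate of $U\otimes I$.

A reproduction is *efficient* if, for every $\delta$, a deterministic algorithm finds $H'$ in time polynomial in the input size and $1/\delta$. In particular, the coefficients of $H'$ are polynomially bounded. A constant number of efficient reproductions can be composed. Irrational coefficients are rounded after each step, at negligible cost in norm.

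For a Hamiltonian $D$ with spectral projectors $\Pi_\lambda$, define the average $\overline K=\sum_\lambda\Pi_\lambda K\Pi_\lambda$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *If $D$ has integer spectrum, $K$ is Hermitian and $\Gamma$ is a positive integer, then*

$$
\big\|e^{-2\pi i(\Gamma D+K)}-e^{-2\pi i\overline K}\big\|\le\frac{4\pi\|K\|\,(1+4\pi\|K\|)}{\Gamma}.
$$

**Lemma 2.** *Single out qubits $c=1,\dots,m$. Let $K$ be Hermitian and commute with every $Z_c$. Let $V_c$ be Hermitian, anticommute with $Z_c$, and commute with $Z_{c'}$ for $c'\ne c$. For a positive integer $\Gamma$, set*

$$
H'=\Gamma\sum_c c\,Z_c+\sum_c\sqrt{\Gamma c}\;V_c+K,\qquad H_{\rm eff}=K+\frac12\sum_cZ_cV_c^2 .
$$

*Then $\|e^{-2\pi iH'}-e^{-2\pi iH_{\rm eff}}\|\le \operatorname{poly}(m,\|K\|,\max_c\|V_c\|)/\sqrt\Gamma$.*

Both bounds hold on the entire Hilbert space. The difficulty is to design $D$ and $K$ so that essentially all eigenspaces of $D$ carry the same computation.

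## III. Hardness of Sampling Two-Body Encodings

### A. Related Work

Brandão [8] proved DQC1-hardness of a normalized spectral sum for Hamiltonians of logarithmic locality. Cade and Montanaro [9] and Gyurik, Cade and Dunjko [10] treated Schatten norms and the spectral density, and Ji *et al.* [11] treated broad classes of matrix functions. All of these results use logarithmic locality. Section 2 of Ref. [9] describes the obstacle to constant locality: the usual local clocks have invalid states, and those states contribute to the trace.

The closest result is that of Lowe, Kim, Bondesan and Hayakawa [12]. They reach constant locality for low-energy variants of these problems, which are normalized within a low-energy subspace. Tree sampling requires normalization over the whole space.

Infinite-temperature correlation functions of impurity models are DQC1-hard when the Hamiltonian depends on time [13], or when the impurity has logarithmic size [14]. Exact eigenvalue counting is #P-hard [15], which does not determine the cost of additive estimates.

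Perturbative gadgets [16–18] and universal Hamiltonians [19] reproduce a target in the low-energy part of a larger spectrum. Lemma 2 is the same kind of Schrieffer–Wolff expansion, applied in all sectors.

We also use the following known ingredients:

- the integration by parts bound of Burgarth *et al.* [20];
- refocusing sequences from nuclear magnetic resonance [21];
- the classical limit of large spins [22];
- the three-Majorana representation of a spin, as in the Yao–Lee model [23];
- the couplings of perfect state transfer [24];
- quantum signal processing [25, 26].

### B. From circuits to XYZ chains

#### 1. A clock made of spin noise

A maximally mixed collection of $N$ qubits typically has total spin of order $\sqrt N$. In a uniform field, this spin precesses almost classically, with a random amplitude and a random phase. We use the precession to sweep *trigger* qubits through avoided crossings, and each crossing applies a Pauli pulse to a work qubit.

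The random phase only shifts the pulse sequence cyclically, which preserves traces. The pulses are geometric, so they do not depend on the amplitude. The dynamical phases of the triggers do depend on it, and we cancel them with a second precessing spin.

To describe the resulting geometry, list the terms of a Hamiltonian in order. The *lifetime* of a qubit is the interval from the first to the last term acting on it. The *width* is the largest number of lifetimes that contain a common position.

**Proposition 1.** *Every circuit is efficiently reproduced by a Hamiltonian of width at most 6 whose terms have weight at most 4.*

#### 2. Wires

Some qubits in Proposition 1 occur in many terms. We spread each qubit along a wire with integer spectrum. In every eigenspace of the wire, the same logical qubit can be addressed from every second site.

**Proposition 2.** *Every Hamiltonian of width at most 6, with terms of weight at most 4, is efficiently reproduced by a Hamiltonian of range 24 with terms of weight at most 4 and at most one field per qubit.*

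#### 3. Gadgets with uninitialized ancillas

A standard mediator qubit produces an interaction whose sign depends on the mediator's state. This is harmless when the mediator is in its ground state, but here it would randomize the Hamiltonian. We give rewriting rules that work for all ancilla states.

**Proposition 3.** *There is an absolute constant $r$ such that every Hamiltonian of range 24, with terms of weight at most 4 and at most one field per qubit, is efficiently reproduced by an XYZ chain of range $r$.*

The three propositions are proved in Appendices B, C and D. Applying them in turn, each with error $\epsilon/3$, gives our main result.

**Theorem 1.** *There is an absolute constant $r$ with the following property. Given a circuit $C$ with $T$ gates on $n$ qubits and $\epsilon\in(0,1)$, a deterministic algorithm running in time $\operatorname{poly}(n,T,1/\epsilon)$ outputs an XYZ chain $H$ of range $r$, with coefficients bounded by $\operatorname{poly}(n,T,1/\epsilon)$, such that*

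$$
\big|\tau(e^{-2\pi i\ell H})-\tau(C^\ell)\big|\le\epsilon|\ell|\qquad\text{for all }\ell\in\mathbb Z.
$$

Grouping $r$ consecutive qubits into one site turns $H$ into a nearest-neighbor chain of constant local dimension.

### C. Cost of sampling and kernel approximation

**Theorem 2.** *For XYZ chains $H$ of range $r$ with polynomially bounded coefficients, each of the following tasks is DQC1-complete.*

*(a) Kernel evaluation. For any fixed $\eta\in(0,1/2)$, decide whether $k_H(2\pi)\ge1-\eta$ or $k_H(2\pi)\le\eta$, given that one of these holds.*

*(b) Tree sampling. Output a random $\tilde\omega$ that can be coupled with an exact Tree sample $\omega$ so that $|\tilde\omega-\omega|\le1/40$ with probability at least $9/10$.*

*(c) Density of states. Given $E$, and $1/\delta$ in unary, output a number between $N_H(E-\delta)-\delta$ and $N_H(E+\delta)+\delta$.*

**Corollary 1.** *Distinct sampling, with the accuracy in Theorem 2(b), is DQC1-hard for general two-body qubit Hamiltonians with polynomially bounded coefficients and unrestricted range.*

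Both statements are proved in Appendix E.

A constant number of Tree samples estimates $k_H(2\pi)$ to constant accuracy, so all of the difficulty lies in producing a sample. Part (a) shows that replacing RFF by another classical approximation of this kernel does not remove the difficulty.

The trained model inherits it. Ridge regression with kernel $k_H$, regularization $1$ and the single training point $(0,1)$ returns $f(x)=k_H(x)/2$. Approximating $f(2\pi)$ within any constant below $1/4$ is therefore DQC1-hard.

### D. Limitations

The results concern the worst case. Our chains are finely tuned and are not translation invariant. The constant $r$ and the degrees of the polynomials are large, and we have not optimized them.

The coefficients grow polynomially. Equivalently, they can be rescaled to be at most 1, and the input $x$ then ranges over a polynomially long interval. We claim nothing when both are bounded by constants.

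Finally, Theorem 2 does not separate quantum and classical *learning*. With a scalar input and polynomial bandwidth, a classical learner with enough labelled data can ignore the spectrum and fit a regular grid of frequencies, as in the Grid strategy of Ref. [1]. The hard task is to obtain, from the architecture alone, the weights that the encoding gives to its frequencies.

## IV. Conclusion

Two-body encodings can block the sampling step of RFF, as Ref. [1] anticipated, unless the one clean qubit model is classically simulable. This already happens with one scalar input, one encoding gate and a one-dimensional Hamiltonian of constant range. The same construction shows that the spectral form factor and the normalized density of states of such chains are DQC1-complete.

It remains open whether hardness survives translation invariance, nearest-neighbor qubit couplings, or random errors of constant relative size in the coefficients.

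## References

[1] J. Landman, S. Thabet, C. Dalyac, H. Mhiri, E. Kashefi, *Classically approximating variational quantum machine learning with random Fourier features*, arXiv:2210.13200.

[2] M. Schuld, R. Sweke, J. J. Meyer, Phys. Rev. A **103**, 032430 (2021).

[3] A. Rahimi, B. Recht, *Random features for large-scale kernel machines*, NIPS (2007).

[4] R. Sweke *et al.*, Quantum **9**, 1640 (2025).

[5] M. Sahebi, A. Barthe, Y. Suzuki, Z. Holmes, M. Grossi, arXiv:2505.15902.

[6] E. Knill, R. Laflamme, Phys. Rev. Lett. **81**, 5672 (1998).

[7] P. W. Shor, S. P. Jordan, Quantum Inf. Comput. **8**, 681 (2008).

[8] F. G. S. L. Brandão, PhD thesis, arXiv:0810.0026.

[9] C. Cade, A. Montanaro, *The quantum complexity of computing Schatten p-norms*, arXiv:1706.09279.

[10] C. Gyurik, C. Cade, V. Dunjko, Quantum **6**, 855 (2022).

[11] Z. Ji, T. Li, C. Shao, X. Wang, Y. Zhang, *DQC1-completeness of normalized trace estimation for functions of log-local Hamiltonians*, arXiv:2604.01519.

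[12] D. Lowe, M. S. Kim, R. Bondesan, R. Hayakawa, *Complexity of normalized persistence problems for topological data analysis and local Hamiltonians*, arXiv:2607.03278.

[13] J. Jiang, N. Ju, O. Parekh, C. Rayudu, A. Zhao, arXiv:2610.02167.

[14] *Complexity of real-time quantum impurity dynamics*, arXiv:2612.39674.

[15] B. Brown, S. T. Flammia, N. Schuch, Phys. Rev. Lett. **107**, 040501 (2011).

[16] J. Kempe, A. Kitaev, O. Regev, SIAM J. Comput. **35**, 1070 (2006).

[17] R. Oliveira, B. M. Terhal, Quantum Inf. Comput. **8**, 900 (2008).

[18] S. Bravyi, D. P. DiVincenzo, D. Loss, B. M. Terhal, Phys. Rev. Lett. **101**, 070503 (2008).

[19] L. Zhou, D. Aharonov, arXiv:2102.02991.

[20] D. Burgarth, P. Facchi, G. Gramegna, K. Yuasa, Quantum **6**, 737 (2022).

[21] D. W. Leung, I. L. Chuang, F. Yamaguchi, Y. Yamamoto, Phys. Rev. A **61**, 042310 (2000).

[22] E. H. Lieb, Commun. Math. Phys. **31**, 327 (1973).

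[23] H. Yao, D.-H. Lee, Phys. Rev. Lett. **107**, 087205 (2011).

[24] M. Christandl, N. Datta, A. Ekert, A. J. Landahl, Phys. Rev. Lett. **92**, 187902 (2004).

[25] A. Gilyén, Y. Su, G. H. Low, N. Wiebe, STOC (2019), arXiv:1806.01838.

[26] J. Haah, Quantum **3**, 190 (2019).

## Appendix A: Averaging lemmas

Let $U_1,U_2$ be the propagators of Hamiltonians $G_1(t),G_2(t)$ on $[0,2\pi]$. Then

$$
U_2^\dagger(t)U_1(t)-I=-i\int_0^tU_2^\dagger(G_1-G_2)U_1 .
$$

This gives Duhamel's bound $\|U_1(t)-U_2(t)\|\le\int_0^t\|G_1-G_2\|$. Integrating by parts instead gives [20]

$$
\|U_1(t)-U_2(t)\|\le\Big(1+\int_0^{2\pi}(\|G_1\|+\|G_2\|)\Big)\,\sup_{s}\Big\|\int_0^s(G_1-G_2)\Big\|. \tag{A1}
$$

*Proof of Lemma 1.* Take $G_1(t)=e^{i\Gamma Dt}Ke^{-i\Gamma Dt}$ and $G_2=\overline K$. Since $e^{-2\pi i\Gamma D}=I$, we have $U_1(2\pi)=e^{-2\pi i(\Gamma D+K)}$. The difference $G_1-G_2$ has norm at most $2\|K\|$ and integrates to zero over each period $2\pi/\Gamma$. Apply (A1). ∎

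*Proof of Lemma 2.* Put

$$
D=\sum_c cZ_c,\qquad V=\sum_c\sqrt c\,V_c,\qquad S=\sum_c\frac{Z_cV_c}{2\sqrt c}.
$$

Then $S$ is anti-Hermitian and $[S,D]=-V$. Taylor's formula gives

$$
e^{S/\sqrt\Gamma}H'e^{-S/\sqrt\Gamma}=\Gamma D+K+\tfrac12[S,V]+O(\operatorname{poly}/\sqrt\Gamma).
$$

The terms of $\frac12[S,V]$ that involve a single index $c$ sum to $\frac12\sum_cZ_cV_c^2$, which commutes with $D$. A term involving $c\neq c'$ changes $D$ by $\pm2c\pm2c'\ne0$, so its average vanishes. Lemma 1 and the bound $\|e^{S/\sqrt\Gamma}-I\|\le\|S\|/\sqrt\Gamma$ finish the proof. ∎

## Appendix B: The clock

We prove Proposition 1. It suffices to obtain error $O(\delta)$.

### 1. From the circuit to a pulse schedule

Add one qubit and define

$$
B=|1\rangle\langle0|\otimes C+|0\rangle\langle1|\otimes I=e^{-i\pi Y/2}\big(|0\rangle\langle0|\otimes C-|1\rangle\langle1|\otimes I\big).
$$

Then $B^2=I\otimes C$. Moreover, $B$ is a circuit, since $-I$ is a Pauli rotation and a controlled Pauli rotation is a product of two Pauli rotations.

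Number the qubits of $B$ as $1,\dots,n$. By Clifford conjugations, rewrite $B$ exactly as $T'$ rotations about $X_q$, $Y_q$ and $Y_qY_{q+1}$, with angles in $[0,2\pi)$.

Add a qubit $0$ and replace each generator $Y_q$ by $Y_0Y_q$. The resulting circuit $\hat B$ acts as $B$ when $Y_0=1$, and as $X^{\otimes n}BX^{\otimes n}$ when $Y_0=-1$. Hence $\tau(\hat B^{2\ell})=\tau(C^\ell)$.

For $z\in\mathbb F_2^{n+1}$, let $Z^z=\prod_qZ_q^{z_q}$ and

$$
K=\sum_{q=1}^n(X_q+Y_0Y_q)+\sum_{q=1}^{n-1}Y_qY_{q+1},\qquad K_z=Z^zKZ^z .
$$

Let $p$ be minimal with $2^p\ge n+2$. Given labels $g_0,\dots,g_n\in\mathbb F_2^p$, set $z(y)_q=g_q\cdot y$. Averaging $K_{z(y)}$ over $y\in\mathbb F_2^p$ keeps $X_q$ exactly when $g_q=0$, and keeps $Y_qY_{q'}$ exactly when $g_q=g_{q'}$. We can therefore choose the labels so that any single term $P$ of $K$ is the only survivor.

For these labels, the product of the $2^p$ steps $e^{-i\nu K_{z(y)}}$ equals $e^{-i2^p\nu P}$ up to $O(n^4\nu^2)$. Repeating it $\lfloor\theta/(2^p\nu)\rfloor$ times implements $e^{-i\theta P}$ up to $O(n^3\nu)$. Taking $\nu$ to be a small constant times $\delta/(n^3T')$, we obtain a sequence of polynomial length with

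$$
\tilde B=e^{-i\nu K_{z_M}}\cdots e^{-i\nu K_{z_1}},\qquad\|\tilde B-\hat B\|\le\delta .
$$

Let $z(t)$ be the $\pi$-periodic step function equal to $z_s$ on $[(s-1)\pi/M,s\pi/M)$, and put $\kappa=\nu M/\pi$. The propagator of $\kappa K_{z(t)}$ over any interval of length $2\pi$ is unitarily conjugate to $\tilde B^2$.

For each work qubit $q$, and each angle in $[0,\pi)$ at which the bit $z(t)_q$ jumps, introduce a trigger qubit $b$. Denote its work qubit by $q(b)$ and its angle by $\varphi_b$. By periodicity, the number $m$ of triggers is even.

### 2. Triggers under a classical drive

Put $\phi_b(t)=\varphi+t-\varphi_b$, and consider

$$
h(t)=\kappa K+\lambda\cos(\varphi'+t)\sum_b\Big[\sin\phi_b(t)\,X_b+\mu\cos\phi_b(t)\,Z_bZ_{q(b)}\Big]. \tag{B1}
$$

**Lemma 3.** *Let $0<\mu\le1/4$ and $|\lambda|\ge1$. Suppose that $|\sin\phi_b(0)|\ge\sqrt\mu$ for every $b$. Then the propagator of $h$ over $[0,2\pi]$ is within*

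$$
O\big((1+\kappa n)\,m\,(\sqrt\mu+\mu^{-3}|\lambda|^{-1/3})\big)
$$

*of a unitary conjugate of $\tilde B^2$.*

*Proof.* Summands in (B1) that belong to different triggers commute at all times. Their joint propagator is thus $W(t)=\prod_bw_b(t)$.

Fix a trigger $b$ and write $q=q(b)$. The operators $X_b$, $\tilde Y=Y_bZ_q$ and $\tilde Z=Z_bZ_q$ obey the Pauli relations. Define $E(\phi)>0$ and a continuous angle $\theta(\phi)$ by

$$
(\sin\phi,\ \mu\cos\phi)=E\,(\sin\theta,\ \cos\theta),\qquad\theta(0)=0 .
$$

Then $E$ is $\pi$-periodic, $E\ge\mu$ and $|E'|\le1$. Also $\theta'=\mu/E^2$ and $\theta(\phi+\pi)=\theta(\phi)+\pi$. Set

$$
R(\theta)=e^{-i\theta\tilde Y/2},\qquad\theta_t=\theta(\phi_b(t)),\qquad\Phi(t)=\lambda\int_0^t\cos(\varphi'+s)\,E(\phi_b(s))\,ds .
$$

The Hamiltonian of this trigger is $\dot\Phi\,R(\theta_t)\tilde ZR(\theta_t)^\dagger$. Therefore

$$
w_b(t)=R(\theta_t)\,e^{-i\Phi(t)\tilde Z}\,v(t)\,R(\theta_0)^\dagger, \tag{B2}
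$$

where $v$ is the propagator of $G=-\frac12\dot\theta_t\,e^{2i\Phi\tilde Z}\tilde Y$. Note that $\int_0^{2\pi}\|G\|=\pi$.

We now bound $\int_0^t\dot\theta_s\,e^{\pm2i\Phi(s)}ds$. Let $\xi=|\lambda|^{-1/3}$. The times with $|\cos(\varphi'+s)|\le\xi$ contribute $O(\xi/\mu)$. The other times form at most three intervals. On these, the function

$$
\frac{\dot\theta_s}{\dot\Phi}=\frac{\mu}{\lambda E^3\cos(\varphi'+s)}
$$

and its derivative are $O(|\lambda|^{-1}\mu^{-3}\xi^{-2})$. Integration by parts bounds the whole integral by $O(\mu^{-3}|\lambda|^{-1/3})$. By (A1), the same bound holds for $\|v(t)-I\|$. At this cost, we replace $v$ by $I$ in (B2).

At $t=2\pi$ we have $\Phi=0$, because its integrand changes sign under a shift by $\pi$. We also have $\theta_{2\pi}=\theta_0+2\pi$. Thus (B2) becomes $-I$, and the product over the even number of triggers is $I$.

If $|\sin\phi|\ge\sqrt\mu$, then $\theta(\phi)$ is within $O(\sqrt\mu)$ of $\pi/2+\pi\lfloor\phi/\pi\rfloor$. Suppose this condition holds for $\phi_b(t)$, and let $k$ be the number of zeros of $\sin\phi_b$ in $[0,t]$. Up to $O(\sqrt\mu)$, Eq. (B2) then equals

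$$
(-iY_bZ_q)^k\,e^{\mp i\Phi(t)X_b}.
$$

This is $Z_q^k$ times a unitary acting on the trigger alone. The zeros of $\sin\phi_b$ are exactly the jumps of $z(\varphi+t)$ assigned to $b$. Hence, outside a set of times of measure $O(m\sqrt\mu)$,

$$
W(t)^\dagger KW(t)=Z^{z(\varphi)}K_{z(\varphi+t)}Z^{z(\varphi)}+O\big(nm(\sqrt\mu+\mu^{-3}|\lambda|^{-1/3})\big).
$$

The propagator of $h$ is $W$ times the propagator of $\kappa W^\dagger KW$. Duhamel's bound completes the proof. ∎

### 3. Two uninitialized baths supply the drive

A *bath* consists of an even number $N$ of qubits, one of which, $o$, is its center. Let $\mathbf F$ be the total spin of the bath, with integer quantum number $F$. Let $j$ be the total spin quantum number of the other $N-1$ qubits. The Hamiltonian

$$
D=\sum_{a\ne o}(X_aX_o+Y_aY_o+Z_aZ_o)
$$

has eigenvalue $2j$ when $F=j+\frac12$, and $-2j-2$ when $F=j-\frac12$. These eigenvalues are integers, they determine $(j,F)$, and they differ by at most $2N$.

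By the projection theorem for angular momentum, the compression of $\boldsymbol\sigma_o=(X_o,Y_o,Z_o)$ to an eigenspace is $g\mathbf F$, where

$$
g=\frac1F\quad\text{if }F=j+\tfrac12,\qquad g=-\frac1{F+1}\quad\text{if }F=j-\tfrac12 . \tag{B3}
$$

Indeed, for $F>0$ the factor is the value of $\boldsymbol\sigma_o\cdot\mathbf F$, namely $F(F+1)-j(j+1)+\frac34$, divided by $F(F+1)$.

Take two baths, marking the second by primes, and define

$$
\begin{aligned}
H_1={}&\Gamma(D+3ND')+F_z+F'_z+\kappa K\\
&+\Lambda X_{o'}\sum_b\Big[(\cos\varphi_b\,Y_o-\sin\varphi_b\,X_o)X_b+\mu(\cos\varphi_b\,X_o+\sin\varphi_b\,Y_o)Z_bZ_{q(b)}\Big].
\end{aligned}
$$

Every term has weight at most 4. List the terms one non-central bath qubit at a time, and then one work qubit at a time, with each work qubit followed by its triggers one by one. At any position, the only live qubits are among $o$, $o'$, qubit $0$, two consecutive work qubits, and one bath or trigger qubit. The width is at most 6.

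The eigenspaces of $D+3ND'$ are products of eigenspaces of $D$ and $D'$. By Lemma 1, for a polynomially large integer $\Gamma$, the Hamiltonian $H_1$ $\delta$-reproduces a Hamiltonian $\overline H$. It is obtained by deleting the $\Gamma$ term and substituting $g\mathbf F$ and $g'\mathbf F'$ for $\boldsymbol\sigma_o$ and $\boldsymbol\sigma_{o'}$ in the second line.

The maximally mixed state of a bath is a mixture of spin coherent states $|\mathbf u\rangle$. To draw one, choose an irreducible subspace within an eigenspace of $D$, with probability proportional to its dimension. Then choose a uniform direction

$$
\mathbf u=(\sin\vartheta\cos\varphi,\ \sin\vartheta\sin\varphi,\ \cos\vartheta).
$$

For every unit vector $\mathbf e$,

$$
\big\|(\mathbf e\cdot\mathbf F-F\,\mathbf e\cdot\mathbf u)|\mathbf u\rangle\big\|\le\sqrt{F/2}. \tag{B4}
$$

Call a draw for the two baths *good* if:

- $F,F'\ge N^{1/4}$;
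- $\sin\vartheta,\sin\vartheta'\ge\Lambda^{-1/4}$;
- $|\sin(\varphi-\varphi_b)|\ge\sqrt\mu$ for all $b$.

We have $F\ge|F_z|$, and $F_z$ is a centered binomial variable. A draw therefore fails to be good with probability $O(N^{-1/4}+\Lambda^{-1/2}+m\sqrt\mu)$.

Fix a good draw and pass to the frame rotating with $F_z+F_z'$. This frame returns to the identity at time $2\pi$. Replacing $\mathbf F,\mathbf F'$ by $F\mathbf u,F'\mathbf u'$ in the rotating Hamiltonian gives exactly (B1), with

$$
\lambda=\Lambda\,(gF\sin\vartheta)(g'F'\sin\vartheta'),\qquad|\lambda|\ge\sqrt\Lambda/4 .
$$

By (B3) and (B4), this replacement changes the action of the Hamiltonian on any unit vector $|\mathbf u,\mathbf u'\rangle\otimes\psi$ by $O(m\Lambda N^{-1/8})$. Let $U_h$ be the propagator of (B1) over $[0,2\pi]$. Duhamel's formula, applied along the classical trajectory, gives

$$
\big\|e^{-2\pi i\overline H}\big(|\mathbf u,\mathbf u'\rangle\otimes\psi\big)-|\mathbf u,\mathbf u'\rangle\otimes U_h\psi\big\|=O(m\Lambda N^{-1/8}).
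$$

The approximating vector has the same product form as the initial one. Over $\ell$ periods, the error thus grows by at most a factor $\ell$.

Choose $1/\mu$, $\Lambda$, $N$ and $\Gamma$ polynomially large, in that order. Then the error in Lemma 3, the last error, and the probability of a bad draw are all at most $\delta$. Averaging over the draws and over a basis of vectors $\psi$ yields

$$
|\tau(e^{-2\pi i\ell H_1})-\tau(\tilde B^{2\ell})|=O(\delta\ell)\qquad(\ell\ge1).
$$

Finally, $|\tau(\tilde B^{2\ell})-\tau(C^\ell)|\le2\delta\ell$, and negative $\ell$ follow by complex conjugation. ∎

## Appendix C: The wires

We prove Proposition 2. Let $H=\sum_{s=1}^Sc_sP_s$.

Consider a qubit $q$ with lifetime $[s_0,s_0+L]$. Replace it by a wire with sites $j=0,\dots,2L$, where site $j$ has coordinate $s_0+j/2$. Each site holds a *spin* qubit, with Pauli operators $\sigma_j^1,\sigma_j^2,\sigma_j^3$, and an auxiliary qubit.

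On the auxiliary qubits of this wire, let $\eta_j=Z_0\cdots Z_{j-1}X_j$. The operators $\gamma_j^\alpha=\eta_j\sigma_j^\alpha$ are Hermitian, square to $I$, and anticommute pairwise. They satisfy

$$
\sigma_j^1=-i\gamma_j^2\gamma_j^3\quad\text{and cyclically.} \tag{C1}
$$

For $\alpha=1,2,3$, define

$$
D_q^\alpha=\sum_{j=0}^{2L-1}t_j\,i\gamma_j^\alpha\gamma_{j+1}^\alpha,\qquad t_j=\tfrac12\sqrt{(j+1)(2L-j)} .
$$

Each term has weight 4, and all the operators $D_q^\alpha$ commute.

Let $A$ be the antisymmetric tridiagonal matrix with $A_{j,j+1}=t_j$. Up to sign, $iA$ is the spin-$L$ matrix $S_y$, so its eigenvalues are $-L,\dots,L$. A real orthogonal change of Majorana operators therefore gives

$$
D_q^\alpha=\sum_{k=1}^Lk\,i\chi_k^\alpha\tilde\chi_k^\alpha ,
$$

which has integer spectrum.

One mode, $\chi_0^\alpha=\sum_jv_j\gamma_j^\alpha$, does not appear in this sum. Here $v$ is a unit vector with $Av=0$. Solving $t_jv_{j+1}=t_{j-1}v_{j-1}$ shows that $v$ vanishes on odd sites and that

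$$
v_{2a}^2=4^{-L}\binom{2a}{a}\binom{2L-2a}{L-a}\ge\frac1{(2L+1)^2}. \tag{C2}
$$

Each $\gamma_j^\alpha$ equals $v_j\chi_0^\alpha$ plus ladder operators. These shift $D_q^\alpha$ by $\pm2k$, with $1\le k\le L$, and commute with all the other $D_{q'}^{\beta}$.

Put $\hat\sigma_q^1=-i\chi_0^2\chi_0^3$, and define $\hat\sigma_q^2,\hat\sigma_q^3$ cyclically. These operators obey the Pauli relations, and those of different wires commute.

The lifetimes are intervals with overlap at most 6. We can thus color the qubits with $\operatorname{col}(q)\in\{0,\dots,5\}$ so that intersecting lifetimes have different colors. Define

$$
D=\sum_{q,\alpha}(S+1)^{3\operatorname{col}(q)+\alpha}D_q^\alpha .
$$

Obtain $K$ from $H$ as follows. In the term $P_s$, replace each factor $\sigma^\alpha_q$ by $v_j^{-2}\sigma_j^\alpha$, where $j$ is the site of wire $q$ with coordinate $s$. This site is even, so by (C2) the coefficients remain polynomial.

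By (C1), a term of $K$ contains at most one Majorana operator for each pair $(q,\alpha)$, and its wires have distinct colors. Each component of the term therefore shifts $D$ by $2\sum_ek_e(S+1)^e$, with distinct exponents $e$ and integers $|k_e|\le S$. Such a sum vanishes only if every $k_e$ is zero.

Averaging thus keeps only the zero modes. The operator $\overline K$ is $H$ with every $\sigma_q^\alpha$ replaced by $\hat\sigma_q^\alpha$, and so it is unitarily conjugate to $H\otimes I$. By Lemma 1, $\Gamma D+K$ efficiently reproduces $H$.

Each coordinate holds at most 12 qubits, and each term involves at most two adjacent coordinates. Ordering the qubits by coordinate gives range 24. Each qubit occurs in at most one term of $K$, so it carries at most one field. ∎

## Appendix D: The gadgets

We prove Proposition 3. When we list terms below, we omit their real coefficients.

### 1. Three moves

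**Split.** Let a term be $\alpha R$, where $R=iPQ$ for anticommuting signed Pauli strings $P,Q$. Replace it by the terms $Z_c$, $X_cP$ and $Y_cQ$, with $c$ a new qubit.

To justify the move, take $V_c=X_cP+\alpha Y_cQ$ in Lemma 2. Then

$$
\tfrac12Z_cV_c^2=\alpha R+\tfrac12(1+\alpha^2)Z_c .
$$

We put the other terms in $K$, together with $-\frac12(1+\alpha^2)Z_c$. Then $H_{\rm eff}=H\otimes I$. Lemma 2 allows any number of terms to be split in one round.

**Transfer.** Let $\sigma$ and $A$ be commuting Pauli strings. Write $H=H_-+H_+$, where $H_-$ collects the terms that anticommute with $\sigma$. Suppose that $A$ commutes with each term of $H_-$. Multiply these terms by $A$, and add the terms $Z_c\sigma$ and $X_cA$, with $c$ a new qubit.

To justify the move, conjugate $H\otimes I$ by the gate that applies $\sigma$ when $Z_c=-1$. This gives $Z_cH_-+H_+$. In Lemma 2, take $V_c=X_cA(\beta+\beta^{-1}H_-)$ and $K=H_+-\frac12\beta^2Z_c$. Then

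$$
H_{\rm eff}=H_++Z_cH_-+\frac{Z_cH_-^2}{2\beta^2},
$$

and the last term is negligible for polynomially large $\beta$. The Hamiltonian $H'$ of Lemma 2 consists of $H_+$ and multiples of $Z_c$, $X_cA$ and $X_cAH_-$.

Now conjugate $H'$ by the gate that applies $\sigma$ when $X_c=-1$. This sends $Z_c$ to $Z_c\sigma$ and $X_cAH_-$ to $AH_-$, and it fixes $X_cA$ and $H_+$. The result has the stated terms.

The same proof performs many transfers $(\sigma_c,A_c)$ in one round, under two conditions:

- each $\sigma_c$ commutes with all the $\sigma_{c'}$ and all the $A_{c'}$;
- no term anticommutes with two of the $\sigma_c$.

**Tag.** If some Pauli string $\sigma$ anticommutes with exactly one term, multiply that term by $Z_e$, with $e$ a new qubit. This is an exact conjugation of $H\otimes I$ by a controlled $\sigma$. Afterwards $X_e$ anticommutes with this term and with no other. We call $e$ its *tag*.

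### 2. Reducing the untagged terms

In this subsection we follow two conventions.

First, after each transfer we tag both added terms. This is allowed because $X_c$ anticommutes only with $Z_c\sigma$, and $Z_c$ only with $X_cA$.

Second, before each transfer we multiply $\sigma$ by $X_e$ for every tagged term that anticommutes with $\sigma$, where $e$ is the tag of that term. All tagged terms then lie in $H_+$, and the commutation of $\sigma$ with the untagged terms is unchanged. The added terms involve older tags only through $X_e$, so these tags remain valid.

We therefore need to track only the untagged terms.

Consider a term $A_1A_2A_3A_4$, where the $A_i$ are single-qubit Pauli operators on distinct qubits, and where $A_2$ and $A_4$ may be the identity. Write $A_3=iPQ$, with $P,Q$ acting on the same qubit as $A_3$. Call the two new qubits below $a$ and $b$.

Split the term as $i(PA_1A_2)(QA_4)$, using $a$. Then split the resulting term $Z_a$, which is proportional to $X_aY_a$, using $b$. The terms are now

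$$
X_aPA_1A_2,\qquad Y_aQA_4,\qquad X_aX_b,\qquad Y_aY_b,\qquad Z_b .
$$

The string $\sigma=Z_aZ_b$ anticommutes with the first two terms only. The string $A=X_aX_bP$ commutes with these two terms and with $\sigma$. A transfer gives

$$
X_bA_1A_2,\qquad Z_aX_bA_3A_4,\qquad X_aX_b,\qquad Y_aY_b,\qquad Z_b .
$$

The pairs $(X_b,\,Y_aY_b)$ and $(Z_aX_b,\,X_aX_b)$ are anticommuting pairs, and operators from different pairs commute. A Clifford unitary on $a,b$ therefore maps them to $(X_a,Y_a)$ and $(X_b,Y_b)$. The product of all four operators is proportional to $Z_b$, so $Z_b$ is mapped to $\pm Z_aZ_b$. Conjugating the whole Hamiltonian by this unitary gives

$$
X_aA_1A_2,\qquad Y_a,\qquad X_bA_3A_4,\qquad Y_b,\qquad Z_aZ_b .
$$

Finally, perform the transfers $(\sigma,A)=(Z_a,A_2)$ and $(Z_b,A_4)$, skipping any for which $A=I$. We obtain

$$
X_aA_1,\qquad Y_aA_2,\qquad X_bA_3,\qquad Y_bA_4,\qquad Z_aZ_b . \tag{D1}
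$$

Each string $\sigma$ used here acts only on qubits created for this particular term. The procedure can thus be run on any number of terms in parallel.

We run it twice. The first pass treats all terms of weight 3 or 4, after which every untagged term has weight at most 2.

The second pass treats all untagged terms of weight 2, with $A_2=A_4=I$. For each of them, choose a Pauli type different from the types of both $A_1$ and $A_3$. Permute the Pauli axes of $a$ and $b$ so that $Z_a$ and $Z_b$ take this type, $X_a$ takes the type of $A_1$, and $X_b$ takes the type of $A_3$. All couplings in (D1) then have the form $XX$, $YY$ or $ZZ$.

In both passes, $a$ and $b$ end with at most one field each, and older qubits receive none.

### 3. Reducing the tagged terms

Each tagged term is a product $U_1\cdots U_k$ of single-qubit Pauli operators, where $k$ is bounded by an absolute constant. Tag it twice more, to obtain $Z_fZ_{f'}U_1\cdots U_k$. From here on we drop the two conventions.

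In round $i$, remove $U_i$ by a transfer with $A=U_i$. Use $\sigma=Y_{f'}$ if $U_i$ has type $X$, and $\sigma=X_f$ otherwise.

The term being reduced is the only one that anticommutes with $\sigma$, because the terms added in earlier rounds involve $f,f'$ only through $X_f$ and $Y_{f'}$. The strings $\sigma$ act on the qubits $f,f'$, and the strings $A$ act on older qubits. All tagged terms can therefore be treated in parallel.

The two added terms are $Z_c\sigma$ and $X_cU_i$. Since $\sigma$ and $U_i$ have different types, a permutation of the axes of $c$ puts both in the form $XX$, $YY$ or $ZZ$. After $k$ rounds, the tagged term has become $Z_fZ_{f'}$. The Hamiltonian now has the form (1).

It remains to check the range and the cost. After merging equal strings, the initial Hamiltonian has bounded range and a bounded number of terms per qubit. Each round attaches a bounded number of new qubits and terms to each existing term, and the new terms involve only nearby qubits. Inserting the new qubits next to that term preserves both properties, with larger constants. The total number of rounds is an absolute constant. The final range $r$ is thus an absolute constant, and the reproduction is efficient. ∎

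## Appendix E: Complexity of sampling

### 1. Reductions to trace estimation

Product formulas approximate $e^{-itH}$, for polynomial $t$, by circuits of polynomial size. Trace estimation therefore gives $\tau(e^{-itH})$ to inverse polynomial accuracy. This solves task (a).

For (b) and (c), choose $b\ge\|H\|+1$ and view the eigenvalues as points of the circle $\mathbb R/2b\mathbb Z$. Convolving their distribution with the Fejér kernel of degree $J$ moves a sample by more than $\delta$ with probability $O(b/(J\delta))$.

The smoothed density is a trigonometric polynomial determined by the traces $\tau(e^{-i\pi jH/b})$ for $|j|\le J$. Estimating each within $\delta/J$ gives this density within $O(\delta)$ in $L^1$. Its normalized positive part can be sampled classically.

Taking $J=\lceil b/\delta^2\rceil$, we obtain a random eigenvalue to accuracy $\delta$, with failure probability $O(\delta)$. Two such samples solve (b), and polynomially many solve (c).

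### 2. Hardness of (a) and (b)

By scanning thresholds, trace estimation reduces to deciding whether $\operatorname{Re}\tau(U)\ge a+\Delta$ or $\operatorname{Re}\tau(U)\le a-\Delta$, for inverse polynomial $\Delta$. We first amplify this gap.

Add one qubit and set

$$
G=|1\rangle\langle0|\otimes U+|0\rangle\langle1|\otimes U^\dagger,\qquad G'=X\otimes I,\qquad M=I\otimes\tfrac12(U+U^\dagger).
$$

Then $GG'+G'G=2M$. With a further probe qubit $p$, we have $[GY_p,\,G'Z_p]=2iMX_p$.

The operator $G$ is $G'$ conjugated by a controlled $U$, so rotations about $GY_p$ and $G'Z_p$ are circuits. Their group commutators implement $e^{i\theta MX_p}$ to any inverse polynomial accuracy.

Take $R$ copies of the register, all sharing the probe, and let $\overline M$ be the mean of their operators $M$. We can then implement $e^{i(\pi/4+\overline M/2)X_p}$. A uniformly random eigenvalue $y$ of $\overline M$ lies in $[-1,1]$, has mean $\operatorname{Re}\tau(U)$, and has variance at most $1/R$.

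We use quantum signal processing in the following form [25]. For every even real polynomial $f$ of degree $d$ with $|f|\le1$ on $[-1,1]$, there are phases $\phi_0,\dots,\phi_d$ such that

$$
V(\vartheta)=e^{i\phi_0Z}\prod_{j=1}^d\big(e^{i\vartheta X}e^{i\phi_jZ}\big)\quad\text{satisfies}\quad\operatorname{Re}\langle0|V(\vartheta)|0\rangle=f(\cos\vartheta)
$$

for $\vartheta\in[0,\pi]$. Such phases can be computed, to the accuracy we need, in polynomial time [26]. Since $V(\vartheta)\in SU(2)$, this real part equals $\tau(V(\vartheta))$.

The map $y\mapsto\cos(\pi/4+y/2)$ is positive on $[-1,1]$, and its derivative is bounded away from zero. By Jackson's theorem, there is such an $f$, of degree $O(1/(\Delta\delta))$, for which $f(\cos(\pi/4+y/2))$ is

- within $\delta$ of $1$ when $y\ge a+\Delta/2$;
- within $\delta$ of $0$ when $y\le a-\Delta/2$.

Run the corresponding sequence on the probe, with $R\ge4/(\Delta^2\delta)$. By Chebyshev's inequality, the resulting circuit $C$ has $\tau(C)=1+O(\delta)$ in the first case and $\tau(C)=O(\delta)$ in the second. Apply Theorem 1 with $\epsilon=\delta$ and $\ell=1$. Choosing $\delta$ to be a small multiple of $\eta$ proves the hardness of (a).

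A sampler as in (b) satisfies

$$
|\mathbb E\cos(2\pi\tilde\omega)-k_H(2\pi)|\le\frac{2\pi}{40}+\frac2{10}<0.36 .
$$

A constant number of its samples therefore solves (a) with $\eta=0.01$.

### 3. Hardness of (c)

For an integer $b>\|H\|$, integration by parts gives

$$
\tau(e^{-2\pi iH})=1+2\pi i\int_{-b}^bN_H(E)\,e^{-2\pi iE}\,dE .
$$

Since $N_H$ is monotone, answers to (c) on a grid of spacing $\delta$ determine it within $O(b\delta)$ in $L^1([-b,b])$. Together with Theorem 1, this solves trace estimation and completes the proof of Theorem 2. ∎

### 4. Distinct sampling

Let $H$ be an $n$-qubit instance of (a) with $\eta=0.01$. Adding idle qubits if needed, assume $n\ge10$. Perturb $H$ to

$$
H_\xi=H+\sum_i\xi_iZ_i+\sum_{i<j}\xi_{ij}Z_iZ_j .
$$

Let $Q(\xi)$ be the product of $(\lambda_a-\lambda_b)-(\lambda_c-\lambda_d)$ over all $(a,b)\ne(c,d)$ with $a\ne b$ and $c\ne d$, where the $\lambda_a$ are the eigenvalues of $H_\xi$. This expression is symmetric and homogeneous in the eigenvalues. It is therefore a polynomial in $\xi$ of degree at most $16^n$, whose part of full degree is the same expression for the Ising perturbation alone.

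That part is not zero. For spin configurations $z\ne z'$, the energy difference is a linear form in $\xi$, and this form determines $(z,z')$. Indeed, the coefficients of the $\xi_i$ identify the sites where $z$ and $z'$ differ, together with their values there. For one such site $i$, the coefficients of the $\xi_{ij}$ give the values at all other sites.

Choose the parameters independently from a grid of $100\cdot16^n$ points in $[0,10^{-3}n^{-2}]$. By the Schwartz–Zippel lemma, $Q(\xi)\ne0$ with probability at least $0.99$. In that case the spectrum is simple and all nonzero frequencies are distinct. Distinct and Tree sampling for $H_\xi$ then differ by at most $2^{-n}$ in total variation.

Moreover, $\|H_\xi-H\|\le10^{-3}$, so $|k_{H_\xi}(2\pi)-k_H(2\pi)|<0.02$. A Distinct sampler with the accuracy in (b) thus estimates $k_H(2\pi)$ within $0.39$, which solves (a). This proves Corollary 1. ∎
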